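# KUHN–TUCKER MULTIPLIERS FROM ONE NEAREST POINT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the problem of making a function $g(x)$ of $n$ real variables as large as possible under the $m+n$ inequalities

$$f_h(x)\ge 0,\qquad x_i\ge 0,\qquad h=1,\dots,m;\ i=1,\dots,n,$$

and attach to it the Lagrangian

$$\phi(x,u)=g(x)+\sum u_hf_h(x).$$

Kuhn and Tucker [9] proved two central facts about this problem, assuming differentiable functions and a constraint qualification (recalled in section 3). First, a maximum admits nonnegative multipliers $u_h$ satisfying the first order conditions. This is their theorem 1, found earlier by Karush [6]. Second, if the functions are also concave, the maxima correspond exactly to the saddle points of $\phi$. This is their theorem 3. The difficulty in both is the existence of the multipliers, for which they quote the lemma of Farkas [3]. Linear constraints always satisfy the qualification, so any proof at this generality must do the work of that lemma.

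This paper proves both theorems from first principles, under the original hypotheses. One approximates the gradient of $g$ as closely as possible by a nonnegative combination of *linearly independent* outward normals to the active constraints (section 2). Independence makes it immediate that a best approximation exists. It also costs nothing: the error is orthogonal to the normals in use, so any normal that could reduce the error is automatically independent of them. The qualification then forces the error to vanish, and the coefficients are the multipliers (section 3). The saddle value theorem follows by the usual computation (section 4). The theorems of Farkas and of Carathéodory on cones come out as consequences (section 5).

The closest earlier argument is the geometric proof of Farkas's lemma, as in Matoušek and Gärtner [11, section 6.5]. It has three steps:

1. Cones with independent generators are closed.
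2. Every finitely generated cone is a finite union of such cones, by Carathéodory's reduction.
3. One projects onto the cone.

The second step is the substantial one, and here it is omitted. Other geometric proofs supply a substitute for it. Kager [5] uses representations of least support and a subsequence argument, Komornik [7] an induction, and Dax [2] an active set algorithm with a proof of termination. None of these devices is needed below.

The shortest algebraic proofs known to me are elimination of variables [8] and Bartl's induction [1]. Both proceed by recursion through modified systems of inequalities. Bartl's is about as short on the page as the proof below, and has the merit of working over any ordered field. The gain over it is one of structure: the recursion is replaced by a single minimization on the given data and a first derivative test. The short penalty and inverse function proofs [4], [12], [13] either assume further regularity, such as independence of all the active gradients, or allow the multiplier of $g$ to vanish. They do not by themselves give the theorem of [9].

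The ingredients are not new. The decomposition in lemma 1 is a polyhedral case of Moreau's [14]. That a vector not orthogonal to the residual is independent of the vectors in use is familiar from the least squares algorithm of Lawson and Hanson [10, chap. 23], and in affine form from Wolfe [16]. Svanberg's report [15], which I cite from memory and have not been able to compare, also derives Farkas's lemma by least squares. What is offered here is the use of that observation at a global minimum over all independent sets, so that neither a reduction nor an algorithm is required. I have not seen the proof arranged in this way, but cannot exclude a precedent for so short an argument.

NOTATION. Vectors are columns, a prime denotes transposition, and $|z|^2=z'z$. Inequalities between vectors hold componentwise. The empty family of vectors is independent, and its only linear combination is $0$.

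## 2. A nearest point among independent combinations

LEMMA 1. *Let $c$ and $a_j$, for $j$ in a finite set $J$, be $n$-vectors. Then*

$$c=\sum_{j\in S}t_ja_j+d,$$

*where $S\subseteq J$, the $a_j$ with $j\in S$ are linearly independent, every $t_j$ is positive, and*

$$a_j'd\le 0\quad\text{for all } j\in J,\qquad c'd=|d|^2.$$

PROOF. Let $K$ be the set of all nonnegative combinations of linearly independent subfamilies of the $a_j$. Each such subfamily contributes a closed set, namely the nonnegative orthant of its span when it is taken as a basis. There are finitely many subfamilies, so $K$ is closed, and it contains $0$. Hence $K$ has a point $p$ nearest to $c$. Omitting zero terms, write $p=\sum_{j\in S}t_ja_j$ with independent $a_j$ and positive $t_j$, and put $d=c-p$. By the choice of $p$,

$$(*)\qquad 0\le|d-sa_j|^2-|d|^2=-2s\,a_j'd+s^2|a_j|^2\qquad\text{whenever } p+sa_j\in K.$$

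For $j\in S$, inequality $(*)$ applies to small $s$ of either sign, so $a_j'd=0$. Thus $d$ is orthogonal to the span of these vectors. In particular $p'd=0$, and so $c'd=|d|^2$.

Any $a_j$ in that span has $a_j'd=0$. Any $a_j$ outside it can be adjoined to the subfamily without loss of independence, so $(*)$ applies to all $s>0$, and small $s$ gives $a_j'd\le0$. This proves the lemma.

The proof does not require $K$ to be convex, or to contain every nonnegative combination of the $a_j$.

## 3. Multipliers under the constraint qualification

Let $g,f_1,\dots,f_m$ be differentiable for $x\ge0$, and let $Fx$ be the vector with components $f_1(x),\dots,f_m(x)$, so that $\phi(x,u)=g(x)+u'Fx$. The derivatives need not be continuous.

MAXIMUM PROBLEM. *Among the points of the constraint set $C=\{x: Fx\ge0,\ x\ge0\}$, find a point $x^0$ at which $g$ is greatest.*

To treat all the constraints alike, put $f_{m+i}(x)=x_i$. For a given $x^0$ in $C$, let

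$$J=\{j: 1\le j\le m+n,\ f_j(x^0)=0\},\qquad a_j=-\nabla f_j(x^0).$$

The $a_j$ with $j\in J$ are the outward normals to the active constraints.

CONSTRAINT QUALIFICATION AT $x^0$. *Whenever $a_j'd\le0$ for all $j\in J$, there is an arc $\alpha(\theta)$, $0\le\theta\le1$, lying in $C$, such that*

$$\alpha(\theta)=x^0+\theta\lambda d+o(\theta)\quad\text{as }\theta\to0,\qquad \alpha(0)=x^0,$$

*for some $\lambda>0$.*

In [9] this is assumed, with differentiable arcs, at every boundary point of $C$. At an interior point it holds automatically, with a short segment as the arc. The hypothesis of [9] therefore implies the qualification at every point of $C$.

Write $\phi_x^0$ and $\phi_u^0$ for the gradients of $\phi$ with respect to $x$ and $u$ at $(x^0,u^0)$.

THEOREM 1. *Let $x^0$ solve the maximum problem, and let the constraint qualification hold at $x^0$. Then there is a vector $u^0$ such that*

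$$(1)\qquad \phi_x^0\le0,\qquad \phi_x^{0\prime}x^0=0,\qquad x^0\ge0,$$

$$(2)\qquad \phi_u^0\ge0,\qquad \phi_u^{0\prime}u^0=0,\qquad u^0\ge0.$$

PROOF. Apply lemma 1 to $c=\nabla g(x^0)$ and the normals $a_j$, $j\in J$. The resulting $d$ satisfies $a_j'd\le0$ for all $j\in J$, so the qualification provides an arc $\alpha$ for it. Since $x^0$ is a maximum on $C$,

$$0\ge\lim_{\theta\downarrow0}\frac{g(\alpha(\theta))-g(x^0)}{\theta}=\lambda\,c'd=\lambda|d|^2.$$

Hence $d=0$. With $t_j=0$ for $j\notin S$, this says that

$$\nabla g(x^0)+\sum_{j=1}^{m+n}t_j\nabla f_j(x^0)=0,\qquad t_j\ge0,\qquad t_jf_j(x^0)=0.$$

Let $u^0$ consist of the first $m$ of the $t_j$, and $w$ of the last $n$. Then $\phi_x^0=-w\le0$ and $w'x^0=0$, which gives (1). Also $\phi_u^0=Fx^0\ge0$ and $u^{0\prime}Fx^0=0$, which gives (2). This proves the theorem.

The construction yields somewhat more than was asked. The constraints with positive multipliers $t_j$ have independent gradients, so there are at most $n$ of them, however many constraints are active.

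## 4. Concave functions and saddle values

SADDLE VALUE PROBLEM. *Find $x^0\ge0$ and $u^0\ge0$ for which*

$$(3)\qquad \phi(x,u^0)\le\phi(x^0,u^0)\le\phi(x^0,u)\qquad\text{whenever } x\ge0,\ u\ge0.$$

The passage from theorem 1 to this problem is the standard one, essentially as in [9]. It is written out for completeness.

THEOREM 2 (Equivalence theorem). *Let $g,f_1,\dots,f_m$ be concave and differentiable for $x\ge0$, and let the constraint qualification hold at every boundary point of $C$. Then $x^0$ solves the maximum problem if and only if $(x^0,u^0)$ solves the saddle value problem for some $u^0$.*

PROOF. Let $x^0$ solve the maximum problem, and take $u^0$ from theorem 1. Since $u^0\ge0$, the function $\phi(\cdot,u^0)$ is concave. For $x\ge0$ and $0<\theta\le1$, therefore,

$$\phi(x,u^0)-\phi(x^0,u^0)\le\frac{\phi(x^0+\theta(x-x^0),u^0)-\phi(x^0,u^0)}{\theta}.$$

As $\theta\to0$, the right side tends to $\phi_x^{0\prime}(x-x^0)$, which is nonpositive by (1). By (2),

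$$\phi(x^0,u)-\phi(x^0,u^0)=u'Fx^0\ge0\qquad\text{for } u\ge0.$$

Thus (3) holds.

Conversely, let $(x^0,u^0)$ solve the saddle value problem. In the second inequality of (3), take for $u$ the vector $u^0$ with its $h$-th component increased by $1$. This gives $f_h(x^0)\ge0$ for each $h$, so $x^0$ lies in $C$. For every $x$ in $C$,

$$g(x)\le\phi(x,u^0)\le\phi(x^0,u^0)\le\phi(x^0,0)=g(x^0).$$

Hence $x^0$ solves the maximum problem, and the proof is complete.

The qualification, a standing assumption in [9], was used only at the maximizing point. It cannot simply be dropped. For $g(x)=x$ and $f_1(x)=-x^2$ in one variable, the maximum is at $x^0=0$, but $\phi(x,u^0)=x-u^0x^2$ is positive for small $x>0$, whatever $u^0$ may be.

## 5. The linear case

The two classical results that were not assumed above can now be read off from lemma 1.

COROLLARY (Farkas, Carathéodory). *For an $n$-vector $c$ and finitely many $n$-vectors $a_j$, the following are equivalent:*

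(i) *$c'd\le0$ whenever $a_j'd\le0$ for all $j$;*

(ii) *$c$ is a nonnegative combination of the $a_j$;*

(iii) *$c$ is a nonnegative combination of a linearly independent subfamily of the $a_j$.*

PROOF. Plainly (iii) implies (ii), and (ii) implies (i). If (i) holds, the vector $d$ of lemma 1 satisfies $|d|^2=c'd\le0$. So $d=0$, which is (iii).

Thus the set $K$ of section 2 is, after all, the whole cone generated by the $a_j$, and that cone is closed. The usual geometric proof must establish this before it can project; here it is learned only afterwards.
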